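# Characterizing the Null Distribution of the Likelihood Ratio Computed by Expectation-Maximization for Two-Component Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical test of one normal population against a mixture of two compares maximized likelihoods. Hartigan showed in 1985 that this statistic diverges under the null hypothesis. In practice the maximization is carried out by the Expectation-Maximization (EM) algorithm, and the null distribution of the number that EM returns has been studied by simulation. We determine its limit for the univariate mixture with unknown weight, means and common variance, with no penalty and no bound on the parameters.

When EM is run to convergence from a fixed start, the statistic does not diverge, and exactly two limit laws occur. A balanced start gives a variable $\Lambda$. On an event of probability $1/2$ it is $\chi^2_2$, and otherwise it is the squared height of a local maximum of a Gaussian process, selected by an explicit planar flow. Every unbalanced start gives the equal mixture of $\Lambda$ and a point mass at zero. For unbalanced starts we also find the iteration budget at which this law appears: it holds for $K\gg n^{7/6}$, while for $n^{2/3}\ll K\ll n^{7/6}$ the limit is $\frac12\delta_0+\frac12\chi_1^2$. The proof builds on Luo and Hashemi's idea that an initial imbalance of the weights survives the collapse of an overspecified fit.

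## 1 Introduction

Deciding whether a sample contains one normal population or two is a basic problem of cluster analysis. The usual statistic is twice the log-likelihood ratio. Under the null hypothesis the mixture is overspecified, Wilks' theorem fails, and the globally maximized ratio tends to infinity (Hartigan, 1985).

Practitioners, however, report the likelihood that EM (Dempster et al., 1977) reaches from one or a few starting values. Seidel, Mosler and Alker (2000) showed numerically, for exponential mixtures, that the null distribution of such a statistic depends on the starting and stopping rules. This leaves three questions for the normal model. Does the computed statistic have a limit law? What is that law? How does it depend on the start? This paper answers them.

### 1.1 Related Work

**The global maximum.** For Hartigan's contamination model, Bickel and Chernoff (1993) and Liu and Shao (2004) identified the growth rate $\log\log n$. With means confined to a compact set, the limit involves the supremum of a Gaussian process over that set (Ghosh and Sen, 1985; Chen and Chen, 2003). For the model considered here, the simulations of Wolfe (1971), McLachlan (1987) and Thode et al. (1988) suggested the approximation $\chi_2^2$.

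**Tests built on EM.** The closest limit theorems concern the EM-test of Chen and Li (2009). It maximizes a penalized likelihood with the weight held fixed, and then takes a fixed number of penalized EM steps, so the weight stays away from $0$ and $1$. Ordinary EM run to convergence behaves differently: we show that with positive probability it drives a weight down to order $n^{-1/2}$.

**Overspecified EM.** Dwivedi et al. (2020a,b) bound the estimation error and iteration count for symmetric fits. The first paper also asks whether the behavior of EM can be used for testing. Global convergence with free weights on the line is studied in arXiv:2612.34252. Convergence rates do not determine the likelihood to within $o(1)$, which a limit law requires. To our knowledge, even tightness of the statistic studied here was unknown.

Our starting point is Luo and Hashemi (2026), who treat overspecified mixed linear regression and do not consider testing. They reduce EM to coupled equations for the slope of a $\tanh$ and the imbalance of the weights. They integrate the resulting difference inequalities by "variable separation", and prove that a nonzero imbalance has a nonzero limit. In our problem the sign of this surviving imbalance decides the value of the test statistic.

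### 1.2 Technical Overview

Section 2 defines the statistic and its limit, and Section 3 classifies common starting rules. Section 4 gives an exact normal form for the likelihood and the dynamic equations of EM. Sections 5 and 6 treat the population and finite-sample levels, and Section 7 draws consequences. The appendices contain the proofs. The contributions are:

- We show that population EM collapses to the null fit from every start while retaining the sign of its imbalance (Theorem 5.1).
- We find the limit law of the likelihood ratio at convergence for every fixed start (Theorem 6.1(a,b)).
- We show that, for unbalanced starts, the limit law changes at $n^{7/6}$ iterations (Theorem 6.1(b,c)).

## 2 Problem Setup

Let $X_1,\dots,X_n$ be i.i.d. normal. The fitted model is
$$f=p\,\mathcal N(\mu_+,v)+(1-p)\,\mathcal N(\mu_-,v),\qquad \mu_+>\mu_-,\tag{1}$$
with all four parameters free. EM is affine equivariant, so we use the standardized data $z_i$, which have empirical mean $0$ and variance $1$. The null fit is then the standard normal density $\varphi$.

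**Notations.** $P_n$ is the average over the $z_i$, and $\mathbb E$ is expectation over $z\sim\varphi$. The orthonormal Hermite polynomials are $h_k$. A prime on an EM variable denotes its next value, and $\Delta$ its increment. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1 EM Updates

Label the upper component $+1$ and the lower one $-1$. The posterior mean of the label has the form $\tanh(\alpha z-\nu)$, with slope $\alpha=(\mu_+-\mu_-)/(2v)>0$. One EM step computes
$$\beta'=P_n\tanh(\nu-\alpha z),\qquad m'=P_n[z\tanh(\alpha z-\nu)],\tag{2}$$
and sets $p'=(1-\beta')/2$, $\mu'_\pm=\pm m'/(1\mp\beta')$ and $v'=1-m'^2/(1-\beta'^2)$.

After the first step the fit has mean $0$ and variance $1$. It is therefore determined by the *imbalance* $\beta\in(-1,1)$ and the slope $\alpha>0$. With $W=1-\beta^2$,
$$v=\frac{2}{1+\sqrt{1+4W\alpha^2}},\quad \mu_\pm=\alpha v(\beta\pm1),\quad m=W\alpha v,\quad \nu=\operatorname{artanh}\beta+\beta\alpha^2v,\quad \alpha=\frac{m}{W-m^2}.\tag{3}$$

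Put $\ell_n(\beta,\alpha)=nP_n\log(f/\varphi)$. The statistic after $t$ steps is $R_n(t)=2\ell_n(\beta_t,\alpha_t)$. It is nondecreasing in $t$, and $R_n(\infty)$ denotes its limit. *Population EM* replaces $P_n$ by $\mathbb E$ in (2).

A start enters only through its slope and offset. These may depend on the data, provided that
$$(\alpha_{0,n},\nu_{0,n})=(\alpha_0,\nu_0)+O_P(n^{-1/2})\quad\text{for fixed }\alpha_0>0,\ \nu_0\in\mathbb R.\tag{4}$$
The start is **balanced** if $\nu_0=0$, meaning that the first E-step is asymptotically undecided at the sample mean. Otherwise it is **unbalanced**.

### 2.2 Auxiliary Quantities

Let $Z_{k,n}=\sqrt n\,P_nh_k$. Thus $Z_{3,n}$ and $Z_{4,n}$ are the normalized sample skewness and excess kurtosis. We also use
$$\xi=2\sqrt{n/6}\;\beta W\alpha^3,\qquad y=\sqrt{n/6}\;W\alpha^4,\qquad\text{so that}\quad 2\beta y=\alpha\xi.\tag{5}$$

For independent standard normals $Z_3,Z_4,\dots$ and $u,\theta>0$, define
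$$G(\theta)=\sum_{k\ge3}\frac{Z_k\theta^k}{\sqrt{k!}},\quad H(\theta)=\sum_{k\ge3}\frac{\theta^{2k}}{k!},\quad S=\frac{G}{\sqrt H},\quad L(u,\theta)=uG(\theta)-\frac{u^2}2H(\theta).\tag{6}$$
The function $S$ extends analytically across $0$, with $S(\theta)=Z_3+Z_4\theta/2+O(\theta^2)$. The *limit flow* is
$$\dot u=u\,\partial_uL=u(G-uH),\qquad \dot\theta=u^{-1}\partial_\theta L=G'-uH'/2.\tag{7}$$
This is the one-particle form of the Wasserstein–Fisher–Rao gradient flow (Chizat, 2022).

To define $\Lambda$, first replace each $Z_k$ by $(-1)^kZ_k$ if $Z_3<0$. When $Z_4>0$, exactly one orbit of (7) emanates from $\theta=0$ with $u\sqrt H\to Z_3$, and it ends at a local maximizer $\theta^*$ of $S$ (Proposition 6.5). Set
$$\Lambda=\begin{cases}Z_3^2+Z_4^2,&Z_4<0,\\ S(\theta^*)^2,&Z_4>0.\end{cases}\tag{8}$$
The law of $\Lambda$ involves no unknown parameter or tuning constant.

## 3 Motivating Examples

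### 3.1 Symmetric Starts

A common rule splits the sample at its mean or median and fits one component to each half. Another takes equal weights and places the two means symmetrically about the sample mean. Both satisfy (4) and are balanced.

### 3.2 Generic Starts

Starting values drawn from a continuous distribution, independently of the data, are almost surely unbalanced. Symmetric means with unequal weights are also unbalanced. Theorem 6.1 shows that these rules need different critical values from those of Section 3.1.

## 4 EM Updates near the Null Fit

The results of this section are proved in Appendix A. The first is a form of the known relation between EM and gradient ascent (Xu and Jordan, 1996).

**Identity 4.1 (EM Increments).** Regard $\nu$ as the function of $(\beta,\alpha)$ given in (3). Then
$$\partial_\beta\ell_n/n=\nu_\beta\,\Delta\beta,\qquad \partial_\alpha\ell_n/n=\Delta m+\nu_\alpha\,\Delta\beta.\tag{9}$$

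**Proposition 4.2 (Normal Form).** There are a smooth function $b$ and random smooth functions $r_n$ on $[-1,1]\times\mathbb R$ such that
$$\ell_n=Z_{3,n}\,\xi-\tfrac12\xi^2+y\{(3\beta^2-1)Z_{4,n}+\alpha r_n\}-\tfrac12by^2,\tag{10}$$
$$D:=-\mathbb E\log(f/\varphi)=\tfrac1{12}W^2\alpha^6(4\beta^2+\alpha^2b).\tag{11}$$
The function $b$ is even in each variable, $b(0,0)=1$, and $4\beta^2+\alpha^2b\asymp\beta^2+\alpha^2$ on bounded sets. Jointly in law, $(Z_{k,n})_{k\ge3}\to(Z_k)_{k\ge3}$, $r_n$ converges in $C^2_{\rm loc}$, and $\ell_n(1-2u/\sqrt n,\theta/2)\to L(u,\theta)$ in $C^1_{\rm loc}$.

**Pathwise convention.** By (9), the trajectory is a function of $\ell_n$ and of the first iterate. By (4), that iterate differs from its population value by $O_P(n^{-1/2})$. Passing to subsequences and using Skorokhod's representation, we may assume that this bound and the convergences above hold almost surely.

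We then fix an outcome with $Z_3Z_4\ne0$. Constants may depend on the outcome but not on $n$, and $n$ is large. The reflection $z\mapsto-z$ changes the signs of $\nu$, $\beta$ and the odd $Z_k$, and preserves $R_n$. We may therefore assume $Z_3>0$.

**Proposition 4.3 (Approximate Dynamic Equations).** Let $\alpha$ be bounded and put $s=n^{-1/2}+W\alpha^3(|\beta|+\alpha)$. Then
$$\Delta\beta=\{1+O(W\alpha^2)\}\,W\partial_\beta\ell_n/n,\tag{12}$$
where the factor in braces lies in $(0,1]$. If $W\alpha^2+\alpha^3s$ is small enough, then also
$$\Delta\alpha=\{1+O(W\alpha^2+\alpha^3s)\}\frac{\partial_\alpha\ell_n}{nW}+O(W\alpha^7s^2),\tag{13}$$
$$\Delta\ell_n\gtrsim\frac{(W\partial_\beta\ell_n)^2+(\partial_\alpha\ell_n)^2}{nW}.\tag{14}$$
In that case $|\Delta\beta|\lesssim W\alpha^3s$ and $|\Delta\alpha|\lesssim\alpha^2s$. Equations (12) and (13) also hold for population EM, with $-D$ in place of $\ell_n/n$ and with $n^{-1/2}$ deleted from $s$.

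## 5 Population Level Analysis

**Main Theorem 5.1 (Survival of the Imbalance).** For population EM with any $\alpha_0>0$ and $\nu_0\in\mathbb R$, the slope $\alpha_t$ decreases to $0$ and $\beta_t\to\beta_\infty\in(-1,1)$.

(balanced) If $\nu_0=0$, then $\beta_t\equiv0$ and $\alpha_t\sim(4t)^{-1/6}$.

(unbalanced) If $\nu_0\ne0$, then $\beta_\infty\nu_0>0$ and $\alpha_t\sim\{8\beta_\infty^2(1-\beta_\infty^2)t\}^{-1/4}$.

**Remark.** Near the origin, (11)–(13) give
$$\Delta\beta=-\tfrac23\beta\alpha^6\{1+O(\alpha^2+\beta^2)\},\qquad \Delta\alpha=-(2\beta^2\alpha^5+\tfrac23\alpha^7)\{1+O(\alpha^2+\beta^2)\}.\tag{15}$$
In the regression model of Luo and Hashemi, a small imbalance decays at one third of the relative rate of the slope, which leaves room for their bootstrap. Here the two rates agree to leading order. The proof in Appendix B therefore follows the ratio $\beta/\alpha$.

## 6 Finite-Sample Level Analysis

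**Main Theorem 6.1 (Null Distribution).** Suppose the data are i.i.d. normal and the start satisfies (4). The following limits hold in law, jointly with $(Z_{k,n})\to(Z_k)$.

(a) (balanced) If $\nu_0=0$, then $R_n(\infty)\to\Lambda$.

(b) (unbalanced) If $\nu_0\ne0$ and $K_n/n^{7/6}\to\infty$, with $K_n=\infty$ allowed, then
$$R_n(K_n)\to\Lambda\,\mathbf 1\{\nu_0Z_3>0\}\ \sim\ \tfrac12\delta_0+\tfrac12\operatorname{Law}(\Lambda).$$

(c) (unbalanced, shorter budget) If $\nu_0\ne0$, $K_n/n^{2/3}\to\infty$ and $K_n/n^{7/6}\to0$, then
$$R_n(K_n)\to Z_3^2\,\mathbf 1\{\nu_0Z_3>0\}\ \sim\ \tfrac12\delta_0+\tfrac12\chi_1^2.$$

**Intuitive Explanation of Theorem 6.1.** The skewness of the fit has the sign of $\beta$. If the surviving imbalance disagrees with the sample skewness, the two components merge and the statistic is zero. Otherwise EM matches the skewness and reaches the level $Z_3^2$.

The weight then drifts slowly, driven by the kurtosis. Negative excess kurtosis leads to nearly equal weights, where both moments can be matched. Positive excess kurtosis leads to a component of weight $u/\sqrt n$ at position $\theta$, which follows (7). Hartigan's divergence comes from high peaks of $S$ far from the origin. EM cannot reach them, because it never crosses a point where $S$ is below its starting level.

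**Proof Sketch of Theorem 6.1.** Say that EM has *reached the plateau* when, for a constant $C_0$,
$$\alpha\le C_0n^{-1/8}\qquad\text{and}\qquad2\ell_n\ge Z_{3,n}^2-C_0n^{-1/6}.\tag{16}$$
Propositions 6.2 and 6.3 decide which starts reach it. Propositions 6.4–6.6 describe what follows. They are stated under the pathwise convention and proved in Appendices C and D.

**Proposition 6.2 (Frozen Imbalance).** Let $J\subset(-1,1)\setminus\{0\}$ be a compact interval. There is $\varepsilon_J>0$ such that the following holds whenever $\beta_{t_0}\in J$ and $\alpha_{t_0}\le\varepsilon_J$.

(i) If $J\subset(-1,0)$, then $|R_n(t_0+t)|\lesssim(n^{2/3}/t)^3$ for $t\ge n^{2/3}$.

(ii) If $J\subset(0,1)$, then (16) holds at some time $t_1$, and until then $\beta$ stays in a fixed compact subset of $(0,1)$. If also $\xi_{t_0}>Z_{3,n}$, then $t_1-t_0\lesssim n^{2/3}\log n$, and $|\xi_{t_0+t}-Z_{3,n}|\lesssim(n^{2/3}/t)^{3/4}$ for $t\le t_1-t_0$.

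**Proposition 6.3 (Balanced Start).** If $\nu_0=0$, then EM reaches the plateau.

**Proposition 6.4 (Likelihood Gain).** There is $\varepsilon_0>0$ with the following property. Let $\eta>0$. At every state with $\alpha\le\varepsilon_0$ and $\ell_n\ge0$, at least one of these holds:

- $\Delta\ell_n\ge c_\eta n^{-5/6}y^3$;
- $Z_4<0$ and $|2\ell_n-Z_3^2-Z_4^2|\le\eta$.

**Proposition 6.5 (Limit Flow).** Put $x=u\sqrt{H(\theta)}$. Almost surely on $\{Z_3>0,Z_4>0\}$, exactly one orbit of (7) emanates from $(x,\theta)=(Z_3,0)$. It converges to a point $(S(\theta^*),\theta^*)$ with $S'(\theta^*)=0$ and $S''(\theta^*)<0$, and $S>Z_3$ on $(0,\theta^*]$. Every orbit that starts in $\theta>0$ close enough to $(Z_3,0)$ has the same limit.

**Proposition 6.6 (Leaving the Plateau).** Suppose (16) holds at time $t_1$, and let $\eta>0$. Then $|R_n(t)-\Lambda|\le\eta$ for all $t\ge t_1+C_\eta n^{7/6}$.

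## 7 Discussions on Extensions

### 7.1 Several Starts

The limits in Theorem 6.1 are joint, so they also cover the best of finitely many runs. At convergence the limit is $\Lambda$ if the list contains a balanced start, or two starts with opposite signs of $\nu_0$. Adding further fixed starts does not change the limit.

### 7.2 Comparison with $\chi_2^2$

Given $Z_4<0$, Wolfe's approximation is exact for $\Lambda$. Unconditionally it is not, as the lower tail shows.

Fix an event of positive probability for $(Z_k)_{k\ge5}$ on which $\sqrt6\sum_{k\ge5}Z_k\theta^{k-3}/\sqrt{k!}\le-\theta^2/5$ on a fixed interval $[0,\theta_0]$. Since $H\ge\theta^6/6$, there we have $S(\theta)\le(Z_3+Z_4\theta/2-\theta^2/5)_+$.

Let $\tau$ be small, $0<Z_3<\sqrt\tau/2$ and $0<Z_4<\tau^{1/4}$. Proposition 6.5 gives $\theta^*<5Z_4/2$, so $S(\theta^*)\le Z_3+5Z_4^2/16\le\sqrt\tau$. Hence $\mathbb P(\Lambda\le\tau)\gtrsim\tau^{3/4}$, whereas $\mathbb P(\chi_2^2\le\tau)\sim\tau/2$.

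### 7.3 Local Power

The alternatives $(1-u_0/\sqrt n)\mathcal N(0,1)+(u_0/\sqrt n)\mathcal N(\theta_0,1)$, with $\theta_0\neq0$, are contiguous to the null. By Le Cam's third lemma, Theorem 6.1 holds under them with each $Z_k$ shifted by $u_0\theta_0^k/\sqrt{k!}$.

Since $\Lambda\ge Z_3^2$, the limiting power from a balanced start tends to $1$ as $u_0\to\infty$. From an unbalanced start with $\nu_0\theta_0<0$, the limiting power at any positive critical value tends to $0$.

## 8 Conclusions

The likelihood ratio that EM computes for the two-component normal mixture has a limit law, although the global likelihood ratio diverges. The start affects this law only through being balanced or unbalanced.

The results are asymptotic. The small parameters in the proofs are $n^{-1/6}$ and $n^{-1/8}$, so convergence may be slow, and we report no simulations. We have not treated unequal variances, multivariate data, finite budgets for balanced starts, or starts that violate (4), such as random labelings.

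# Appendices

Appendix A treats the EM updates, Appendix B the population level, Appendix C the limit flow, and Appendix D the finite-sample level.

We use the variable separation of Luo and Hashemi in the following form. For a positive sequence and $a>0$, convexity of $w\mapsto w^{-a}$ gives
$$w_{t+1}\le w_t-cw_t^{1+a}\ \text{ for all }t\quad\Longrightarrow\quad w_t^{-a}\ge w_0^{-a}+act.\tag{17}$$

## A Proofs for Results of EM Updates

### A.1 Proof of Identity 4.1

Write $\log f=\log\cosh(\alpha z-\nu)+Q(z)$, where $Q$ is quadratic in $z$. Differentiating in the parameters,
$$d\log f=\tanh(\alpha z-\nu)(z\,d\alpha-d\nu)+dQ.$$
The $P_n$-mean is $m'd\alpha+\beta'd\nu+P_n\,dQ$. The mean under $f$ is $0=m\,d\alpha+\beta\,d\nu+\int f\,dQ$.

The last terms agree, because $P_n$ and $f$ have the same first two moments. Subtracting gives (9). The same proof applies with $\mathbb E$ in place of $P_n$. ∎

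### A.2 Proof of Proposition 4.2

**Step 1: factorization.** Let $\lambda=\log(f/\varphi)$, defined by (3) on $[-1,1]\times\mathbb R$. It is a quadratic in $z$ plus $\log\{\frac{1+\beta}2+\frac{1-\beta}2e^{l(z)}\}$, with $l$ affine. So $\lambda$ is smooth up to $\beta=\pm1$. For bounded $\alpha$, each of its derivatives in $(z,\beta,\alpha)$ is at most $Ce^{C|z|}$ in absolute value. The same bound holds for $e^\lambda$, since $v\le1$.

The cumulants of $f$ of order at least three are
$$\kappa_3=2\beta W\alpha^3v^3,\qquad\kappa_4=W(6\beta^2-2)\alpha^4v^4,\qquad\kappa_k=O(\alpha^k).$$
The Hermite expansion of $f/\varphi$ therefore gives $\lambda=\kappa_3h_3/\sqrt6+\kappa_4h_4/\sqrt{24}+O(\alpha^5)$. Also $\lambda=0$ at $\beta=\pm1$. Taylor's formula with integral remainder yields
$$\lambda=\frac{W\alpha^3}{\sqrt6}\,\psi,\qquad\psi=2\beta h_3+(3\beta^2-1)\alpha h_4+\alpha^2r,$$
where $r(z;\beta,\alpha)$ is smooth and obeys the same kind of bounds.

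At $\beta=1$, with $\theta=2\alpha$, the constraints on the mean and variance give
$$\partial_p\lambda=e^{\theta z-\theta^2/2}-1-\theta z-\tfrac12\theta^2(z^2-1)=\sum_{k\ge3}\theta^kh_k/\sqrt{k!}.\tag{18}$$

**Step 2: the mean.** Since $\mathbb Ee^\lambda=1$,
$$D=\mathbb E[e^\lambda-1-\lambda]=\tfrac1{12}W^2\alpha^6B,\qquad B=2\,\mathbb E\Big[\psi^2\int_0^1(1-\tau)e^{\tau\lambda}d\tau\Big].$$
The function $B$ is smooth. Reflection and relabeling show that it is even in each variable. Moreover $B(\beta,0)=4\beta^2$ and $B(0,\alpha)=\alpha^2\{1+O(\alpha)\}$. Hence $B=4\beta^2+\alpha^2b$ with $b$ smooth, even and equal to $1$ at the origin.

For $\alpha\ne0$ we have $\psi\not\equiv0$. Indeed, $\kappa_3$ and $\kappa_4$ do not both vanish when $|\beta|<1$, and (18) covers $|\beta|=1$. Thus $B>0$ away from the origin, and $B\asymp\beta^2+\alpha^2$ on bounded sets.

**Step 3: the fluctuation.** Put $\mathbb G_n=\sqrt n(P_n-\mathbb E)$ and $r_n=\mathbb G_nr$. Then $\ell_n=\sqrt n\,\mathbb G_n\lambda-nD$, which is (10).

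Take the $X_i$ standard normal, and consider the empirical process of $r((X-a_1)/a_2;\beta,\alpha)$ on a box of values $(\beta,\alpha,a_1,a_2)$. By the derivative bounds, the Hilbert space central limit theorem applies in every Sobolev space. The process therefore converges in $C^3$.

Substitute the sample mean and standard deviation for $(a_1,a_2)$, and expand the expectation about $(0,1)$. By Gaussian integration by parts, this subtracts the components along $h_1$ and $h_2$. So $r_n\to\sum_{k\ge3}Z_k\mathbb E[rh_k]$ in $C^2_{\rm loc}$, jointly with the $Z_{k,n}$.

Finally, at $\beta=1-2u/\sqrt n$ we have $\sqrt nW\to4u$. The factorization and (18) then give $\ell_n\to L$ in $C^1_{\rm loc}$. ∎

### A.3 Proof of Proposition 4.3

We have $W\nu_\beta=1+W\alpha^2(v+\beta\partial_\beta v)\ge1$, so (12) follows from (9). From (3) we also get $\nu_\alpha=2\alpha\beta/(1+2\alpha m)$.

By (10), $|\partial_\beta\ell_n|/n\lesssim\alpha^3s$ and $|\partial_\alpha\ell_n|/n\lesssim W\alpha^2s$. Hence $|\Delta\beta|\lesssim W\alpha^3s$ and $|\Delta m|\lesssim W\alpha^2s$. It follows that $W'/W=1+O(\alpha^3s)$, $m'=O(W\alpha)$ and $v'=1+O(W\alpha^2)$.

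The relation $\alpha=m/(W-m^2)$ gives exactly
$$W'v'\Delta\alpha=\{1+\alpha(m+m')\}\Delta m+\alpha(\beta+\beta')\Delta\beta.$$
Substituting (9), the terms linear in $\Delta\beta$ cancel:
$$W'v'\Delta\alpha=\{1+\alpha(m+m')\}\frac{\partial_\alpha\ell_n}n+\alpha(\Delta\beta)^2-\frac{2\alpha^2\beta}{1+2\alpha m}\Delta\beta\,\Delta m.$$
This proves (13).

The complete-data model is an exponential family. So the gain of an EM step is at least $n$ times the Kullback–Leibler divergence of the new complete-data law from the old one. The weights contribute at least $c(\Delta\beta)^2/W$. Since $\mu_+-\mu_-=2m/W$ and $v\le1$, the means contribute at least $W'\{\Delta(m/W)\}^2/2$. Therefore
$$\Delta\ell_n\gtrsim n\{(\Delta\beta)^2+(\Delta m)^2\}/W,$$
and (9) gives (14). ∎

## B Proof for Population Level Analysis

**Step 1: signs and monotonicity.** By symmetry of $z$, $\beta'$ has the sign of $\nu$. By (3), $\nu$ has the sign of $\beta$. So every $\beta_t$ has the sign of $\nu_0$.

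Let $T=\tanh(\alpha z-\nu)$. Let $\rho=\mathbb ET^2-\beta'^2-m'^2>0$ be its squared $L^2$ distance from the affine functions. Stein's identity gives $m'=\alpha(1-\mathbb ET^2)$. By (3),
$$\alpha/\alpha'=1+\rho/(1-\mathbb ET^2)>1.$$

**Step 2: the slope tends to zero.** Suppose not, so that $\alpha_t$ stays in a compact subset of $(0,\infty)$. On that set, $e^{2\nu}(1+T)\to2e^{2\alpha z}$ in $L^2$ uniformly as $\nu\to\infty$. By symmetry and compactness,
$$\rho\asymp e^{-4|\nu|},\qquad 1-\mathbb ET^2\asymp e^{-2|\nu|}\asymp W.$$
Thus $-\Delta\alpha\gtrsim W$, and so $\sum W_t<\infty$. But (11) and (12) give $W_{t+1}\ge W_t(1-CW_t)$. Together with summability, this keeps $W_t$ away from zero, a contradiction.

**Step 3: neither weight vanishes.** For small $\alpha$, (11)–(13) give
$$-\Delta\alpha\asymp W\alpha^5(\beta^2+\alpha^2),\qquad|\Delta\beta|\lesssim W^2\alpha^6|\beta|\lesssim W|\Delta\alpha|.$$
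The increments of $\operatorname{artanh}\beta_t$ are therefore summable, and $\beta_t\to\beta_\infty\in(-1,1)$. By (17), $\alpha_t\lesssim t^{-1/6}$, so $\sum\alpha_t^8<\infty$.

**Step 4: the imbalance survives.** Suppose $\beta_t>0$ for all $t$ but $\beta_\infty=0$. For large $t$, (15) gives
$$\Delta\log(\beta/\alpha)\ge\beta^2\alpha^4-C\alpha^8.$$
By Step 3, $\beta_t/\alpha_t$ is bounded below. Consequently $\beta^2\alpha^4\gtrsim-\Delta\log\alpha$, whose sum is infinite. The same inequality now gives $\beta_t/\alpha_t\to\infty$.

Again by (15), for large $t$ we have $\Delta(\beta^2)\ge-2\beta^2\alpha^6$ and $\Delta(\alpha^2)\le-3\beta^2\alpha^6$. So $\beta_t^2-\alpha_t^2$ is eventually positive and increasing, which contradicts $\beta_\infty=0$. Negative $\nu_0$ is symmetric.

**Step 5: rates.** If $\beta_t\equiv0$, then $\Delta(\alpha^{-6})\to4$. Otherwise $\Delta\alpha\sim-2(1-\beta_\infty^2)\beta_\infty^2\alpha^5$, so $\Delta(\alpha^{-4})\to8\beta_\infty^2(1-\beta_\infty^2)$. This proves Theorem 5.1. ∎

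## C Proof for the Limit Flow

We prove Proposition 6.5. In this appendix primes denote derivatives in $\theta$.

**Step 1: the entrance orbit.** Put $q=2H/H'=\theta/3+O(\theta^3)$, which is positive for $\theta>0$. In the coordinates $(x,\theta)$ we have $L=xS-x^2/2$. After multiplication by $q^2/\sqrt H$, the field (7) becomes the analytic field $F$ given by
$$\dot x=x\{(1+q^2)(S-x)+qS'\},\qquad\dot\theta=q(S-x)+q^2S'.\tag{19}$$
Along it,
$$\dot L=x\{(S-x+qS')^2+q^2(S-x)^2\}.$$

The equilibrium $P_0=(Z_3,0)$ has eigenvalues $-Z_3$ and $0$, and its strong stable manifold is $\{\theta=0\}$. With $w=x-S-qS'/(1+q^2)$, the system reads
$$\dot x=-x(1+q^2)w,\qquad\dot\theta=-qw+q^4S'/(1+q^2).$$
On a center manifold, therefore, $w=O(\theta^4)$ and $\dot\theta=Z_4\theta^4/162+O(\theta^5)$.

By the classification of semi-hyperbolic points (Dumortier et al., 2006, Theorem 2.19), $P_0$ is a saddle-node. Its local phase portrait is that of $\dot w=-w$, $\dot\theta=\theta^4$. Thus exactly one orbit $\gamma$ in $\theta>0$ emanates from $P_0$. Orbits that start in $\theta>0$ close enough to $P_0$ pass arbitrarily close to any given point of $\gamma$.

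**Step 2: its end point.** Along $\gamma$ we have $x>0$ and $L>Z_3^2/2$. Hence $S>Z_3$ and $x<2S$.

The correlation of $S(\theta_1)$ and $S(\theta_2)$ tends to $0$ as $\theta_2\to\infty$. So $S$ almost surely takes a negative value, and $\gamma$ is bounded. By LaSalle's principle, $\gamma$ converges to an equilibrium $(S(\theta^*),\theta^*)$ with $\theta^*>0$ and $S'(\theta^*)=0$, since such equilibria are isolated.

For $\theta>0$ the variable $S'(\theta)$ has a locally bounded density. By Bulinskaya's lemma (Azaïs and Wschebor, 2009), almost surely $S'$ and $S''$ have no common zero. The Jacobian of (19) at the equilibrium has determinant $-xq^4S''$ and trace $-x(1+q^2)+q^2S''$. The end point is thus a sink if $S''<0$ and a hyperbolic saddle if $S''>0$.

The basin of a sink is open. It remains to show that $\gamma$ ends at a saddle with probability zero.

**Step 3: breaking a saddle connection.** Suppose $\gamma$ ends at a saddle. For $k\ge5$, shift $Z_k$ so that $S$ becomes $S+a\phi_k$, where $\phi_k=\theta^k/\sqrt H$. This preserves $P_0$ and its type.

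Near $P_0$ the entrance orbit lies in a center manifold, which can be chosen jointly $C^2$ in $(\theta,a)$. The stable manifold of the saddle also depends smoothly on $a$. We use Melnikov's method (Guckenheimer and Holmes, 1983, Section 4.5) to differentiate the gap between these two curves on a transversal.

For either family of orbits $\gamma_a$, the quantity $d=\det(F,\partial_a\gamma_a)$ solves
$$\dot d=(\operatorname{div}F)\,d+\det(F,\partial_aF).$$
The integrating factor is $\omega(\tau)=\exp(-\int_0^\tau\operatorname{div}F)$, and both boundary terms vanish:

- As $\tau\to-\infty$, $\omega$ decays exponentially because $\operatorname{div}F\to-Z_3$. The quantity $d$ is bounded because the orbits lie on the center manifolds.
- As $\tau\to\infty$, $\omega|F|$ decays exponentially at the rate of the unstable eigenvalue, and $|d|\lesssim|F|$.

From (19), $\det(F,\partial_aF)=xq^4\{(S-x)\phi_k'-S'\phi_k\}$. So the derivative of the gap at $a=0$ is a nonzero multiple of
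$$M_k=\int_{-\infty}^{\infty}\omega\,xq^4\phi_k\Big\{(S-x)\Big(\frac k\theta-\frac1q\Big)-S'\Big\}d\tau.$$

We claim that $M_k>0$ for large $k$. Let $\bar\theta$ be the supremum of $\theta$ on $\gamma$.

*Case $\bar\theta>\theta^*$.* The supremum is attained on a compact set of times. At these times $\dot\theta=0$, so $\dot x=xq^2(S-x)$ and $0\ge\ddot\theta=-q\dot x$. The point is not an equilibrium, so $S-x>0$ there.

*Case $\bar\theta=\theta^*$.* The supremum is not attained, since $\dot\theta=0$ at $\theta^*$ would give an equilibrium. The stable eigenvector has a nonzero $\theta$-component, because $\partial_x\dot\theta=-q\neq0$. So eventually $\dot\theta>0$ and $S'<0$, and then (19) gives $S-x>0$.

In both cases there is $\eta>0$ such that, for large $k$, the braces are positive whenever $\theta>\bar\theta-\eta$. They exceed $1$ on a fixed time interval where $\theta>\bar\theta-\eta/2$. That interval contributes at least $c(\bar\theta-\eta/2)^k$. The times with $\theta\le\bar\theta-\eta$ contribute $O(k(\bar\theta-\eta)^k)$. This proves the claim.

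For such $k$ and all small $a\ne0$, the entrance orbit misses the local stable manifold and leaves along the unstable one. Then $L$ exceeds its value at the saddle, so the orbit cannot converge to that saddle later.

**Step 4: probability zero.** Let $I$ be an interval with rational endpoints. Let $E_I$ be the event that $S$ has exactly one critical point in $\bar I$, that it is a nondegenerate interior minimum, and that $\gamma$ ends there. Let $E_{I,k}$ consist of the points of $E_I$ that are isolated in $E_I$ along the $Z_k$-direction.

Each line in that direction meets $E_{I,k}$ in a countable set, so $E_{I,k}$ is null by Fubini's theorem. By Step 3, the countably many sets $E_{I,k}$ cover all saddle connections. ∎

## D Proofs for Results of Finite-Sample Level Analysis

### D.1 Preliminary Estimates

Let $V=3\beta W\partial_\beta-(1-3\beta^2)\alpha\partial_\alpha$. Direct computation gives
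$$V\xi=0,\qquad Vy=(6\beta^2-4)y,\qquad V\{(3\beta^2-1)y\}=4y.$$
Differentiate (10), using (5) and the evenness of $b$. For $\alpha\le1$,
$$\alpha\partial_\alpha\ell_n=3\xi(Z_{3,n}-\xi)+4y(3\beta^2-1)Z_{4,n}-4by^2+O(\alpha(y+y^2)),\tag{20}$$
$$W\partial_\beta\ell_n=(2y/\alpha)\{(1-3\beta^2)(Z_{3,n}-\xi)+O(\alpha(1+|\xi|))\},\tag{21}$$
$$V\ell_n=4y\{Z_{4,n}+y+O(\alpha(1+|\xi|+y))\}.\tag{22}$$

Suppose now that $\alpha$ is small and $\ell_n\ge0$. Since $\xi^2+by^2\asymp\xi^2+y^2$, equation (10) gives $|\xi|+y\lesssim1$. Hence $s\lesssim n^{-1/2}$, and the EM steps in $\beta$ and $\alpha$ are $O(n^{-1/2})$. We also have $|\beta|y\lesssim\alpha$ and $|\xi|\lesssim n^{1/8}y^{3/4}$. So (10) yields
$$2\ell_n=Z_{3,n}^2+Z_{4,n}^2-(\xi-Z_{3,n})^2-(y+Z_{4,n})^2+O(\alpha),\tag{23}$$
$$2\ell_n-Z_{3,n}^2\lesssim y,\qquad y\gtrsim n^{-1/6}\ell_n^{4/3}.\tag{24}$$

Finally, by (9) the sample and population maps differ by $O(n^{-1/2})$ on compact subsets of $(-1,1)\times(0,\infty)$. For each fixed $t$, their $t$-th iterates therefore differ by $O(n^{-1/2})$.

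### D.2 Proof of Proposition 6.2

Work on a slightly larger compact interval $J'$ that avoids $0$ and $\pm1$. There $|\xi|\asymp\sqrt n\alpha^3$ and $y\asymp\alpha|\xi|$. Put $e=|Z_{3,n}-\xi|$. Equations (12), (13), (20) and (21) give
$$\Delta\alpha=\frac{3\xi}{nW\alpha}\{Z_{3,n}-\xi+O(\alpha(1+|\xi|))\},\qquad|\Delta\beta|\lesssim\frac{|\xi|}n\{e+\alpha(1+|\xi|)\}.$$

Call a state *active* if $e\ge M\alpha(1+|\xi|)$, for a large constant $M$. At an active state, $|\Delta\beta|\lesssim\alpha|\Delta\alpha|$, and $|\Delta\alpha|/\alpha\lesssim\alpha n^{-1/2}+\alpha^4$ is small. Hence $\Delta\xi/\xi$ has the sign and order of $\Delta\alpha/\alpha$. That is,
$$\Delta\xi=\zeta\,(Z_{3,n}-\xi),\qquad\zeta\asymp\alpha^4\asymp n^{-2/3}|\xi|^{4/3}.\tag{25}$$

For small $\varepsilon_J$ we have $\zeta<1$. While the states are active, $\xi$ therefore moves toward $Z_{3,n}$ without crossing it, and $\alpha$ is monotone. The total movement of $\beta$ is $O(\max\alpha^2)=O(\varepsilon_J^2+n^{-1/3})$, so $\beta$ stays in $J'$.

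(i) Here $\xi<0$, so $e\gtrsim1+|\xi|$ and every state is active. By (25) and (17), $|\xi_{t_0+t}|\lesssim(n^{2/3}/t)^3$. Since $|\ell_n|\lesssim|\xi|+\xi^2$, the claim follows.

(ii) If all states were active, $\alpha$ would be bounded below and (25) would force $e\to0$, a contradiction. Let $t_1$ be the first inactive time. Then $e<M\alpha(1+\xi)$, which for small $\varepsilon_J$ gives $\xi\asymp1$. Hence $\alpha\asymp y\asymp n^{-1/6}$ and $e\lesssim n^{-1/6}$. Now (10) gives (16).

Suppose $\xi_{t_0}>Z_{3,n}$. Before time $t_1$, equation (25) gives both $\Delta e\le-cn^{-2/3}e$ and $\Delta e\le-cn^{-2/3}e^{7/3}$. The first inequality bounds $t_1-t_0$, because $n^{-1/6}\lesssim e\lesssim\sqrt n$ at these times. The second, with (17), bounds $e$. ∎

### D.3 Proof of Proposition 6.4

Since $\xi$ and $y$ are bounded,
$$W\beta^2y\lesssim W|\beta|\alpha\le(W|\beta|\alpha^3)^{1/3}\lesssim n^{-1/6},\qquad W\alpha^2y\lesssim(W\alpha^4)^{1/2}\lesssim n^{-1/4}.$$
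By (14) and the Cauchy–Schwarz inequality,
$$\Delta\ell_n\gtrsim\frac{(V\ell_n)^2}{nW(\beta^2+\alpha^2)}\gtrsim n^{-5/6}\,y\,(V\ell_n)^2.$$
If $|y+Z_4|\ge|Z_4|/2$, then (22) gives $|V\ell_n|\gtrsim y$ for small $\varepsilon_0$, and the first alternative holds.

Otherwise $Z_4<0$ and $y\asymp1$. Then $|\beta|\lesssim\alpha$, so $W\asymp1$ and $\alpha\asymp n^{-1/8}$. Put $\eta_1=\sqrt\eta/2$.

- If $|y+Z_4|\ge\eta_1$, then (22) again gives the first alternative.
- If $|\xi-Z_3|\ge\eta_1$, then (21) and (14) give $\Delta\ell_n\ge c_\eta n^{-3/4}$, which is stronger than required.
- If neither holds, (23) gives the second alternative. ∎

### D.4 Proof of Proposition 6.3

Let $J=[\frac14,\frac12]$ and take $\varepsilon\le\min(\varepsilon_J,\varepsilon_0)$ small. Consider the region $|\beta|\le\frac12$, $\alpha\le\varepsilon$.

A step from this region keeps $\alpha\le\varepsilon$. Indeed $|\Delta\alpha|<\alpha$, and $\Delta\alpha<0$ for $\alpha\ge\varepsilon/2$, where the population term dominates. By (12) and (21),
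$$\Delta\beta\ge cn^{-1/2}\alpha^3\ \text{ if }\xi\le Z_3/2,\qquad\Delta\beta\ge-C\beta\alpha^6\ \text{ if }\beta>0.\tag{26}$$

**Step 1: the imbalance becomes positive.** Choose a fixed $t_0$ at which the population slope is below $\varepsilon$. The sample imbalance at that time is $O(n^{-1/2})$.

By Theorem 5.1, the population slopes satisfy $\sum\alpha_t^3=\infty$. So the first bound in (26) makes $\beta$ positive within a number of steps that does not depend on $n$. By the second bound, it stays positive while in the region.

The steps are too small to jump over $J$. If $\beta$ enters $J$, Proposition 6.2(ii) finishes the proof. Assume from now on that $0<\beta_t<\frac14$ at all later times, and fix $n$.

**Step 2: the likelihood ratio becomes positive.** Suppose $\ell_n\le0$ along the whole trajectory. The gains tend to zero, so by (14) every limit point is stationary.

At a stationary point with $\alpha>0$, equation (21) gives $\xi=Z_{3,n}+O(\alpha)$. Then (20) and (10) give
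$$2\ell_n=Z_{3,n}^2+y^2+O(\alpha(1+y^2))>0.$$
No such point can be a limit point. Hence $\alpha_t\to0$, and so $\xi_t\to0$.

By (26), $\beta_t$ eventually increases. Thus $y_t=\alpha_t\xi_t/(2\beta_t)=o(\xi_t)$, and (10) gives $\ell_n=\xi_t\{Z_{3,n}+o(1)\}>0$. This is a contradiction.

**Step 3: conclusion.** Once $\ell_n>0$, (24) bounds $y_t$ below. Since $\ell_n$ is bounded in the region, the first alternative of Proposition 6.4 can hold only finitely often. Taking $\eta=Z_4^2/2$, we obtain a time at which $2\ell_n\ge Z_3^2+Z_4^2/2\ge Z_{3,n}^2$. At that time $y\lesssim1$ and $W\asymp1$, so $\alpha\lesssim n^{-1/8}$. This is (16). ∎

### D.5 Proof of Proposition 6.6

Fix a small $\varepsilon<\varepsilon_0$.

**Step 1: the time spent at small slope.** Put $g=2\ell_n-Z_{3,n}^2+2C_0n^{-1/6}$. After time $t_1$ we have $g\ge C_0n^{-1/6}$. While $\alpha<\varepsilon$, (24) gives $g\lesssim y\lesssim1$.

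Under the first alternative of Proposition 6.4, $\Delta g\ge c_\eta n^{-5/6}g^3$. Doubling $g$ then takes at most $1+C_\eta n^{5/6}g^{-2}$ steps. Sum over dyadic values of $g$. Within $C_\eta n^{7/6}$ steps, either $\alpha\ge\varepsilon$ or the second alternative holds.

**Step 2: the exit point.** Suppose there is a first time after $t_1$ with $\alpha\ge\varepsilon$. The steps are small, so $\alpha=\varepsilon+o(1)$. Since $\ell_n\ge Z_3^2/4$, we have $|\xi|+y\asymp1$. Hence $\sqrt nW$ lies in a compact subset of $(0,\infty)$ that depends on $\varepsilon$.

If $\beta$ were near $-1$, then (10) would give $\ell_n\le-|\xi|(Z_{3,n}-C\varepsilon)<0$. So $\beta=1-2u/\sqrt n$, with $u$ in a compact subset of $(0,\infty)$, and $\theta=2\alpha=2\varepsilon+o(1)$.

Since $\ell_n\to L$ and $2L=S^2-(x-S)^2$,
$$\{x-S(2\varepsilon)\}^2\le S(2\varepsilon)^2-Z_3^2+o(1).\tag{27}$$

**Step 3: the case $Z_4<0$.** For small $\varepsilon$ we have $0<S(2\varepsilon)<Z_3$, so (27) is impossible and $\alpha$ stays below $\varepsilon$ forever. By Step 1 and monotonicity, $R_n(t)\ge\Lambda-\eta$ for $t\ge t_1+C_\eta n^{7/6}$. By (23), $R_n(t)\le\Lambda+O(\varepsilon)+o(1)$. Choosing $\varepsilon$ small proves the claim.

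**Step 4: the case $Z_4>0$.** The second alternative cannot hold, so the exit occurs within $C_\eta n^{7/6}$ steps. By (27), $|x-Z_3|\lesssim\sqrt\varepsilon$ at that time. By Proposition 6.5, we may choose $\varepsilon$ so that the possible exit points lie in a compact subset of the basin of the sink $P^*=(S(\theta^*),\theta^*)$.

On compact subsets of $\{u>0,\theta>0\}$, both $W$ and $s$ are $O(n^{-1/2})$. Propositions 4.2 and 4.3 then give, uniformly,
$$\Delta u=n^{-1/2}\{u\,\partial_uL+o(1)\},\qquad\Delta\theta=n^{-1/2}\{u^{-1}\partial_\theta L+o(1)\}.$$
By Gronwall's inequality, EM follows (7) on bounded intervals of the time $t/\sqrt n$. So it enters any prescribed neighborhood of $P^*$ within $O(\sqrt n)$ further steps.

The point $P^*$ is a strict local maximum of $L$, and $2L(P^*)=\Lambda$. Take a closed ball about $P^*$ on which $|2L-\Lambda|\le\eta/2$ and on which $P^*$ is the only maximizer. On its outer half, $L\le L(P^*)-3\delta$ for some $\delta>0$.

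EM enters the inner half at a point with $L>L(P^*)-\delta$. Its likelihood never decreases, $\ell_n\to L$ uniformly on the ball, and its steps are $o(1)$. So it never enters the outer half, and $|R_n(t)-\Lambda|\le\eta$ from then on. ∎

### D.6 Proof of Theorem 6.1

It suffices to prove convergence on the fixed outcome, because the law of the limit does not depend on the subsequence. Part (a) follows from Propositions 6.3 and 6.6.

Let $\nu_0\ne0$. By Theorem 5.1, choose a compact interval $J$ about $\beta_\infty$ that avoids $0$ and $\pm1$. Choose a fixed $t_0$ at which the population iterate has $\beta$ in the interior of $J$ and $\alpha<\varepsilon_J$. For large $n$ the sample iterate has the same properties, and $|\xi_{t_0}|\asymp\sqrt n$.

If $\nu_0<0$, Proposition 6.2(i) gives $R_n(K_n)\to0$ in both (b) and (c). If $\nu_0>0$, Proposition 6.2(ii) gives (16) at a time $t_1\lesssim n^{2/3}\log n$, and Proposition 6.6 gives (b).

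It remains to prove (c) for $\nu_0>0$. If $K_n\le t_1$, Proposition 6.2(ii) gives $\xi_{K_n}\to Z_3$ and $y_{K_n}\to0$. Hence $R_n(K_n)\to Z_3^2$.

If $K_n>t_1$, take a compact interval in $(0,1)$ whose interior contains the compact set of Proposition 6.2(ii). After time $t_1$, and while $\beta$ stays in this interval, we have $y\lesssim n^{-1/6}$. So (16) and (24) give $R_n(t)=Z_{3,n}^2+O(n^{-1/6})$.

By (12) and (14), $\Delta\ell_n\gtrsim n(\Delta\beta)^2$. By the Cauchy–Schwarz inequality, over at most $K_n$ such steps $\beta$ moves by
$$O\big((K_n\,n^{-7/6})^{1/2}\big)=o(1).$$
One further step moves it by $O(n^{-1/2})$. Thus $\beta$ does not leave the interval before time $K_n$, and $R_n(K_n)\to Z_3^2$.

Finally, the reflection preserves $\Lambda$, $Z_3^2$ and the law of $(Z_k)$, and it reverses the sign of $Z_3$. That sign is therefore independent of $(\Lambda,Z_3^2)$, which gives the stated mixture laws. ∎
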